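# When Do Variance-Reduced Methods Avoid Saddle Points? A Counterexample and a One-Scalar Repair for Finite-Sum Minimax and Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized gradient descent almost surely avoids strict saddle points. Variance-reduced methods usually obtain second-order guarantees by adding perturbations to their iterates. We study what happens without these perturbations on smooth, unconstrained finite sums.

First, we show that avoidance fails. Once an epoch is longer than a constant multiple of $1/(\eta L)$, where $\eta$ is the stepsize and $L$ the smoothness constant, SVRG and SARAH can converge to a nondegenerate local maximum with probability arbitrarily close to one. This holds for every batchsize, with sampling with replacement, and for an open set of problems.

Second, we repair both methods by shortening each epoch's displacement by a small random fraction. With a random start, a constant stepsize and a fixed batchsize only logarithmically larger than usual, they almost surely avoid every Morse–Bott strict saddle. If the batchsize grows logarithmically with time, they avoid every strict saddle. The result covers minimization, nonconvex-strongly-concave minimax optimization and nonconvex-strongly-convex bilevel optimization. No parameter depends on the dimension, the target accuracy or the curvature of the saddles. The SARAH version retains the first-order complexity $\tilde O(n+\sqrt n\,\epsilon^{-2})$. The avoidance guarantees are asymptotic.

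## 1 Introduction

Adversarial training, meta-learning and hyperparameter tuning all lead to problems in which one optimization is nested inside another. We consider the finite-sum bilevel problem

$$\min_{x\in\mathbb R^{d_1}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),\tag{1}$$

where $f=\frac1n\sum_i f_i$, $g=\frac1n\sum_i g_i$, and $g$ is strongly convex in $y$. Taking $g_i=-f_i$ gives the minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}f(x,y).\tag{2}$$

Removing $y$ gives ordinary minimization.

### 1.1 Minimax Optimization

Variance reduction lowers the cost of finding stationary points of (2) (Luo et al., 2020), but these points may be saddles. The PRGDA algorithm (Anonymous, n.d.) addresses this with an escape phase. It injects a random vector and monitors the subsequent motion, using thresholds tied to the target accuracy.

The PRGDA paper argues from experiments that variance-reduced methods need such a mechanism, because their sampling noise fades near a stationary point. Those experiments cannot settle the matter. They start a matrix factorization with two zero columns, and every sampled gradient leaves these columns at zero. Full gradient descent would also remain there, although it avoids strict saddles from a random start. This leaves the following question.

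*Does variance reduction destroy the saddle avoidance of gradient descent? If so, are additive perturbations needed to restore it?*

### 1.2 Bilevel Optimization

The same question arises for (1). Single-loop variance-reduced methods have first-order guarantees (Dagréou et al., 2022, 2024). The second-order guarantees of Huang et al. (2022) and of PRGDA use perturbations or a negative-curvature search. We treat (1) and (2) together, through a descent inequality shared by their single-loop updates.

**Table 1.** Finite-sum guarantees. The last column is the cost of reaching $\|\nabla\Phi\|\le\epsilon$, with problem constants suppressed.

| Method | Added randomness | Second-order guarantee | Cost |
|---|---|---|---|
| Gradient descent | Initialization | Almost-sure avoidance | $O(n\epsilon^{-2})$ |
| SSRGD, minimax PRGDA | Random vectors | Approximate, with high probability | $\tilde O(n+\sqrt n\epsilon^{-2})$ |
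| Plain SARAH | Initialization | Avoidance fails (Theorem 1) | $O(n+\sqrt n\epsilon^{-2})$ |
| Algorithm 1 (SARAH), fixed batch | Initialization, one scalar per epoch | Almost-sure avoidance of Morse–Bott saddles | $\tilde O(n+\sqrt n\epsilon^{-2})$ |
| Algorithm 1 (SARAH), logarithmically growing batch | The same | Almost-sure avoidance of all strict saddles | $\tilde O(n+\sqrt n\epsilon^{-2})$ |

### 1.3 Contributions

- We show that the avoidance theorem for gradient descent is false for SVRG and SARAH with long epochs and sampling with replacement. The counterexample is two-dimensional, smooth, coercive and Morse, and it survives small changes to the problem and the stepsize.
- We restore avoidance with one random scalar per epoch. With fixed batches this covers Morse–Bott saddles, and with logarithmically growing batches it covers all strict saddles. If $\Phi$ is coercive and all its critical points are Morse–Bott, the iterates converge almost surely to a local minimizer, at an eventually linear rate.
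- The main tool is a growth estimate for products of random matrices (Lemma 4). It turns stochastic descent of an indefinite quadratic form into exponential growth with high probability. The noise it tolerates does not depend on the dimension or on a spectral gap.

## 2 Related Work

### 2.1 Almost-Sure Saddle Avoidance

Lee et al. (2019) prove avoidance for deterministic first-order methods. Daskalakis and Panageas (2018) and Fiez et al. (2021) study gradient descent ascent.

Classical stochastic results require noise that excites the unstable directions (Pemantle, 1990). Qiu et al. (2026) point out that this assumption is incompatible with SVRG and SAGA, and develop a pathwise Lyapunov–Perron framework that does without it. Theorem 1 limits what any such framework can give for constant stepsizes and long epochs.

Ziyin et al. (2022) show that sampling noise can attract constant-step SGD to a local maximum. In our example the noise is variance-reduced, and the same Hessians produce attraction for every batchsize.

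The closest method of proof is that of Chen, Li and Lu (2023), who analyze randomized coordinate descent through Lyapunov exponents and random stepsizes. Every step of their method decreases the objective. An epoch of a variance-reduced method need not, and this is the difficulty we address.

### 2.2 Perturbed Variance-Reduced Methods

We use SVRG (Johnson and Zhang, 2013) and the recursive estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Perturbed versions, including SSRGD (Li, 2019) and PRGDA, are designed to reach approximate second-order points in polynomial time. We study exact limit points and claim no polynomial escape time. Even gradient descent can need exponential time (Du et al., 2017).

### 2.3 Products of Random Matrices

Rare matrices can change a Lyapunov exponent drastically (Kifer, 1982), while absolutely continuous noise can restore stability (Young, 1986; Froyland et al., 2015). Our argument follows this idea with noise in a single scalar. The use of a fractional moment to average over one parameter comes from Aizenman and Molchanov (1993).

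## 3 Preliminary

Norms are Euclidean or spectral, and $t_+=\max(t,0)$.

**Assumption 1.** The functions $f_i,g_i$ are $C^5$ and have $L$-Lipschitz gradients. The function $g(x,\cdot)$ is $\mu$-strongly convex, and $\Phi$ is bounded below.

**Assumption 2 (bilevel problems only).** Each $\nabla^2g_i$ is $\rho$-Lipschitz, and $\|\nabla_yf\|\le M$.

No global bound on further derivatives is required.

A critical point $\bar x$ is a *strict saddle* if $\nabla^2\Phi(\bar x)$ has a negative eigenvalue. It is *Morse–Bott* if the nearby critical points form a smooth manifold whose tangent spaces are the kernels of the Hessian. This includes nondegenerate critical points and permits continuous symmetries. By Sard's theorem, almost every linear tilt of $\Phi$ has only nondegenerate critical points.

We use two standard consequences. A Morse–Bott point that is not a strict saddle is a local minimizer. Also, near any Morse–Bott point,

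$$\operatorname{dist}(x,\operatorname{crit}\Phi)\le C\|\nabla\Phi(x)\|,\qquad|\Phi(x)-\Phi(\bar x)|\le C\|\nabla\Phi(x)\|^2.\tag{3}$$

## 4 Proposed Algorithm for Minimax Optimization

The algorithm follows a finite-sum vector field $G=\frac1n\sum_iG_i$. For minimization, $w=x$ and $G_i=\nabla f_i$. For (2), $w=(x,y)$ and

$$G_i(w)=\big(\tau\nabla_xf_i(x,y),\,-\nabla_yf_i(x,y)\big),$$

where $\tau>0$ is a fixed ratio of stepsizes. Write $G_B$ for the average over a batch $B$.

**Algorithm 1: Variance reduction with randomly shortened epochs**

*Input:* initial point $w_0$, stepsize $\eta$, epoch length $m$, batchsizes $b_k$, and $\bar\theta\ge0$.

For $k=0,1,\dots$:

1. Set $u_0=w_k$, $v_0=G(u_0)$ and $u_1=u_0-\eta v_0$.
2. For $t=1,\dots,m-1$, draw a batch $B_t$ of $b_k$ independent uniform indices. Let $j=t-1$ for SARAH and $j=0$ for SVRG. Set
$$v_t=v_j+G_{B_t}(u_t)-G_{B_t}(u_j),\qquad u_{t+1}=u_t-\eta v_t.$$
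3. Independently draw $\theta\sim\operatorname{Unif}[0,\bar\theta]$, and set $w_{k+1}=(1-\theta)u_m+\theta w_k$.

The *plain* methods have $\bar\theta=0$. Step 3 costs no oracle call, introduces no new direction and leaves stationary points fixed.

## 5 Proposed Algorithm for Bilevel Optimization

For (1), only the field changes. Following Dagréou et al. (2022), a variable $z$ tracks

$$z^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf\,\big|_{(x,y^*(x))}.$$

Let $\pi$ be the projection onto the centered ball of radius $1+M/\mu$. With $w=(x,y,z)$ and a second fixed ratio $\beta>0$, set

$$G_i(w)=\Big(\tau\big[\nabla_xf_i-\nabla^2_{xy}g_i\,\pi(z)\big],\ \ \nabla_yg_i,\ \ \beta\big[\nabla^2_{yy}g_i\,\pi(z)-\nabla_yf_i+L(z-\pi(z))\big]\Big).$$

One oracle call evaluates one $G_i$. It uses only gradients for (2), and gradients and Hessian-vector products for (1).

## 6 Convergence Analysis

### 6.1 Main Theorem for the Plain Methods

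**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/L$, $\eta Lm\ge C_0$ and $n\ge22$. Fix any constant batchsize, any initial distribution on $\mathbb R^2$ and any $\delta\in(0,1)$. Then there are $C^\infty$ functions $f_1,\dots,f_n$ with $L$-Lipschitz gradients such that:

1. Their average is coercive and has only nondegenerate critical points.
2. Plain SARAH and plain SVRG each converge to a local maximum of the average with probability at least $1-\delta$.

The second conclusion persists under sufficiently small changes to $\eta$ and sufficiently small $C^2$ changes to the components.

The condition $\eta Lm\ge C_0$ excludes only epochs whose total stepsize is comparable to one full gradient step. Adding a decoupled quadratic inner problem turns the example into an instance of (1) or (2), with effective stepsize $\tau\eta$.

The attraction is caused by rare sample sequences, and the example has a very large spatial scale. It refutes a general avoidance theorem, but does not suggest frequent failure in practice.

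### 6.2 Main Theorem for Minimax and Bilevel Optimization

Let $r$ be the tracking error. It is $0$ for minimization, $y-y^*(x)$ for (2), and $(y-y^*(x),z-z^*(x))$ for (1).

**Lemma 1.** Under the assumptions of Section 3, there are positive constants $\tau,\beta,c_V,\bar L$, $K\ge1$ and $\eta_0\le1/\bar L$, depending only on $L,\mu,\rho,M$, such that the following hold. Each $G_i$ is $\bar L$-Lipschitz, and $\|G\|^2\asymp\|\nabla\Phi\|^2+\|r\|^2$. The function $V=c_V(\Phi+\frac12\|r\|^2)$ satisfies

$$V(w-\eta v)\le V(w)-\eta\|v\|^2+K\eta\|v-G(w)\|^2\tag{4}$$

for all $w,v$ and all $0<\eta\le\eta_0$. For minimization, one can take $\bar L=L$, $K=2$ and $\eta_0=1/(2L)$.

Put $\nu=m$ for SARAH and $\nu=m^2$ for SVRG. With a sufficiently large absolute constant $C_1$, choose

$$\eta\le\eta_0,\qquad\bar\theta=\frac1{5Km},\qquad b_k\ge C_1K\eta^2\bar L^2\nu\log(2Km).\tag{5}$$

In particular, the batchsize may be constant.

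**Theorem 2.** Apply Algorithm 1 with (5) to a minimization, minimax or bilevel problem satisfying the assumptions of Section 3. Suppose that $w_0$ has a density.

1. Given $w_0$, the average of $\mathbb E\|\nabla\Phi\|^2$ over the inner iterates $u_0,\dots,u_{m-1}$ of the first $N$ epochs is
$$O\!\left(\frac{V(w_0)-\inf V}{\eta mN}\right).$$
2. With probability one, $x_k$ does not converge to a Morse–Bott strict saddle of $\Phi$.
3. If $\Phi$ is coercive and all its critical points are Morse–Bott, then almost surely $x_k$ converges to a local minimizer, at an eventually linear rate.
4. If $b_k\ge C_1K\eta^2\bar L^2\nu\log(2Km(k+1))$, then with probability one $x_k$ does not converge to any strict saddle.

An epoch costs at most $n+2b_km$ calls. Take $\eta=\eta_0$ and the smallest permitted batches. SARAH with $m=\lceil\sqrt n\rceil$ then has complexity $\tilde O(n+\sqrt n\epsilon^{-2})$. SVRG with $m=\lceil n^{1/3}\rceil$ has complexity $\tilde O(n+n^{2/3}\epsilon^{-2})$. Both bounds also hold for the schedule in part 4. We do not optimize the dependence on the condition number.

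Part 2 is the main difficulty. With fixed batches, bad sample sequences can occur infinitely often, and one of them can cancel all earlier progress away from a saddle. Averaging over $\theta$ lets the analysis replace a bad epoch by the identity at a bounded cost. Variance reduction makes the probability of needing this replacement proportional to the expected progress, however weak the saddle is.

Theorem 1 is proved in Appendix A, and Lemma 1 and Theorem 2 in Appendices B–D.

## 7 Conclusion

Long-epoch SVRG and SARAH do not inherit the saddle avoidance of gradient descent. On smooth, unconstrained finite sums, randomly shortening each epoch restores it for Morse–Bott saddles with fixed batches, and for all strict saddles with logarithmically growing batches. We leave open whether fixed batches suffice at arbitrary degenerate saddles.

## A Proof of Theorem 1

Consider components $\frac12x^\top H_ix$ with mean Hessian $H$, and put $P_t=I-\eta H_{B_t}$. SARAH satisfies $v_t=P_tv_{t-1}$, so its epoch matrix is

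$$T=I-\eta WH,\qquad W=\sum_{t=0}^{m-1}P_t\cdots P_1,$$

where the empty product is $I$. For SVRG, $u_{t+1}-u_0=P_t(u_t-u_0)-\eta Hu_0$. Reversing the batches therefore gives the epoch matrix $I-\eta W^\top H$. We construct a sample sequence for which both matrices vanish.

**A negative definite $W$.** Every real square matrix with positive determinant is a product of five symmetric positive definite matrices (Ballantine, 1968). Fix symmetric $2\times2$ matrices $E_j$ with

$$e^{E_5}\cdots e^{E_1}=-I,$$

and an absolute constant $s\ge1$ bounding their norms. Let $q=\lceil8s/(\eta L)\rceil$. Each $e^{E_j/q}$ equals $I-\eta H_j$ for a symmetric $H_j$ with $\|H_j\|\le L/4$.

A *pass* applies these five matrices in order, each $q$ times. Its partial products $U_0=I,\dots,U_{5q}=-I$ have norm at most $e^{5s}$. Put $W_0=\sum_{t<5q}U_t$ and $F=\operatorname{diag}(1,-1)$. Use the following sequence of steps:

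1. One pass with an identity step inserted before every step.
2. One ordinary pass.
3. One pass with every matrix conjugated by $F$.
4. Identity steps for the rest of the epoch.

The first three parts start at $I,-I,I$ and contribute $2W_0,-W_0,FW_0F$ to $W$. Hence

$$W=W_0+FW_0F-(m-20q)I.$$

This matrix is diagonal. Since $q\le9s/(\eta L)$, a sufficiently large $C_0$ gives $m>20q$ and $\|W+mI\|\le m/2$. Thus $H:=(\eta W)^{-1}$ is diagonal and negative definite, with $\|H\|\le2/(\eta m)\le L/8$. For this $H$, both epoch matrices are zero.

**The components.** The sequence uses eleven Hessians: the five $H_j$, their five conjugates and $0$. For each of these matrices $H'$, include both $H'$ and $2H-H'$. Fill the remaining positions with $H$. All component Hessians have norm at most $L/2$, and their mean is $H$. For every batchsize, the required sequence has positive probability, because each batch can repeat a single index.

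Choose an even smooth function $\phi$ that vanishes on $[-R,R]$, has $\phi'''>0$ on $(R,\infty)$, and satisfies $\phi''(t)\to L/4$. Set

$$f_i(x)=\tfrac12x^\top H_ix+\phi(x_1)+\phi(x_2).$$

The gradients are $L$-Lipschitz. The average is a sum of two even functions of one variable. On the positive half-line, each has a convex derivative that is initially negative and tends to infinity. That derivative has exactly one positive zero, with positive slope. The average is therefore coercive and Morse, with a local maximum at $0$.

**Attraction.** Let $T_k$ be the independent epoch matrices of the quadratic problem. They take finitely many values, one of which is zero. Hence $\mathbb E\log(\|T_k\|+\varepsilon)<0$ for some $\varepsilon>0$. By the strong law,

$$\Pi_k=\prod_{j<k}(\|T_j\|+\varepsilon)$$

tends to zero and has an almost surely finite supremum. Choose $R'$ so that $(\|x_0\|+1)\sup_k\Pi_k\le R'$ with probability at least $1-\delta$. Choose $R$ so that every epoch started in the ball of radius $R'+1$ stays in the ball of radius $R/2$.

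After a sufficiently small perturbation of the components and stepsize, including no perturbation, there is a nondegenerate local maximum $x^*$ with $\|x^*\|\le1$. Every epoch map fixes $x^*$. On the ball of radius $R'+1$, its derivative is within $\varepsilon$ of the corresponding $T_k$. On the event above, induction gives $\|x_k-x^*\|\le\Pi_k\|x_0-x^*\|\to0$. ∎

## B Descent Over One Epoch

### B.1 Proof of Lemma 1

For minimization and $\eta\le1/(2L)$, smoothness gives

$$f(w-\eta v)\le f(w)-\tfrac\eta4\|v\|^2+\tfrac\eta2\|v-\nabla f(w)\|^2,$$

so $V=4f$ works.

In the other cases, write $G=(\tau X,Y)$, where $Y$ contains all inner blocks. The component fields are Lipschitz because $\pi$ is bounded and Lipschitz. Strong convexity and implicit differentiation show that $y^*$, $\nabla\Phi$ and, in the bilevel case, $z^*$ are Lipschitz (Ghadimi and Wang, 2018). When $r=0$, we have $X=\nabla\Phi$ and $Y=0$. Thus, for a constant $L_1\ge1$ that also bounds the Lipschitz constant of the tracked solution,

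$$\|X-\nabla\Phi\|\le L_1\|r\|,\qquad\|Y\|\le L_1\|r\|.\tag{6}$$

We also have

$$\langle Y,r\rangle\ge\bar\mu\|r\|^2\tag{7}$$

for some $\bar\mu>0$. For minimax problems this is strong concavity.

For bilevel problems, let $Z$ be the last block of $G$ divided by $\beta$. Put $a=\pi(z)-z^*$ and $a'=z-\pi(z)$, so that $\langle a,a'\rangle\ge0$. At $y=y^*$, we have $Z=Ha+La'$ with $\mu I\preceq H\preceq LI$. Therefore

$$\langle Z,z-z^*\rangle\ge\tfrac12a^\top Ha+\tfrac L2\|a'\|^2\ge\tfrac\mu4\|z-z^*\|^2.$$

Let $L_2$ be a Lipschitz bound for $Z$ in $y$, and take $\beta=\mu^2/(4L_2^2)$. For general $y$, Young's inequality gives

$$\langle Y,r\rangle\ge\tfrac\mu2\|y-y^*\|^2+\tfrac{\beta\mu}8\|z-z^*\|^2.$$

This proves (7).

Set $\mathcal R^2=\|\nabla\Phi\|^2+\|r\|^2$. Equations (6) and (7) give $\|G\|\asymp\mathcal R$. For $V_0=\Phi+\frac12\|r\|^2$ and $v=(v_x,v_y)$, where $v_y$ contains all inner blocks,

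$$V_0(w-\eta v)-V_0(w)\le\eta\big[-\langle\nabla\Phi,v_x\rangle-\langle r,v_y\rangle+L_1\|r\|\|v_x\|\big]+C\eta^2\|v\|^2.$$

With $e=v-G(w)$, the bracket is at most

$$-\tfrac\tau2\|\nabla\Phi\|^2-(\bar\mu-3\tau L_1^2)\|r\|^2+C\mathcal R\|e\|.$$

For $\tau=\bar\mu/(6L_1^2)$, this is at most $-\frac\tau4\mathcal R^2+C'\|e\|^2$. Finally, $\|v\|^2\le C\mathcal R^2+2\|e\|^2$. Taking $\eta_0$ small and rescaling $V_0$ proves (4). ∎

### B.2 Comparing Sampling Error With Progress

Write $w^+$ for the output of an epoch started at $w$. The next lemma uses only (4), (5) and the Lipschitz bound on the $G_i$.

**Lemma 2.** There are nonnegative random variables $A,R$, depending on $w$ and the batches but not on $\theta$, such that for every $\theta\in[0,\bar\theta]$,

$$V(w^+)\le V(w)-A+R,\qquad A\ge\tfrac\eta4\|G(w)\|^2.\tag{8}$$

For some $\delta\le\sqrt{\bar\theta}/256$, they satisfy

$$\mathbb E\min(R,a)\le\delta\,\mathbb E\min(A,a)\qquad\text{for all }a\in(0,\infty].\tag{9}$$

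Moreover, $\eta\sum_{t<m}\|G(u_t)\|^2\le9A+R$. Under the schedule of Theorem 2(4), one can also take $\delta\le(k+1)^{-2}$.

*Proof.* The case $G(w)=0$ is trivial. Otherwise define

$$e_t=v_t-G(u_t),\qquad S_t=\eta\sum_{s<t}\|v_s\|^2,\qquad S=S_m,\qquad E=\eta\sum_{t<m}\|e_t\|^2.$$

Shortening replaces the last direction by $v_{m-1}-\theta\sum_tv_t$, and $\eta\|\theta\sum_tv_t\|^2\le\bar\theta^2mS$. Summing (4) gives

$$V(w^+)-V(w)\le-\tfrac12S+2KE+3K\bar\theta^2mS\le-\tfrac38S+2KE.\tag{10}$$

We use a vector Hoeffding inequality of the type in Pinelis (1994). If a martingale $M_j$ starts at zero and its increments have predictable norm bounds $c_j$ with $\sum_jc_j^2\le s^2$, then

$$\mathbb P(\max_j\|M_j\|>a)\le2e^{-a^2/(2s^2)}.\tag{11}$$

Indeed, convexity of $t\mapsto\cosh(\lambda\sqrt t)$ gives $\mathbb E\cosh(\lambda\|x+\xi\|)\le\cosh(\lambda\|x\|)\cosh(\lambda c)$ for centered $\xi$ with $\|\xi\|\le c$. The maximal inequality for the resulting supermartingale gives (11).

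Write $b=b_k$. The quantity $S_t$ is known before $B_t$ is drawn. For SVRG, put

$$Z_t=\frac{b\|e_t\|^2}{\bar L^2\eta mS_t},$$

and recall that $\|u_t-u_0\|^2\le\eta mS_t$.

For SARAH, $e_t$ is a martingale. Divide the times $1,\dots,m-1$ into consecutive blocks, where a block starting at $t$ contains the times $s\ge t$ with $S_s\le2S_t$. Membership is predictable. Revealing one sample at a time, the squared increment bounds in this block sum to at most $8\bar L^2\eta S_t/b$. Let $Z_t$ be the largest squared norm of a partial sum in the block, divided by $\bar L^2\eta S_t/b$. Put $Z_t=0$ if no block starts at $t$.

In both cases, (11) gives $\mathbb P(Z_t>a\mid B_1,\dots,B_{t-1})\le2e^{-a/16}$. Over the SARAH block starts, $(\sum\sqrt{S_t})^2\le12S$. Splitting at a threshold $\iota\ge1$ therefore gives, in both cases,

$$E\le\frac{\eta^2\bar L^2\nu}{b}\Big(24\iota S+2m\sum_tS_tZ_t\mathbf 1\{Z_t>\iota\}\Big).$$

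Set

$$A=S/4,\qquad R=\frac m4\sum_tS_tZ_t\mathbf 1\{Z_t>\iota\}.$$

If $b\ge384K\eta^2\bar L^2\nu\iota$, then $2KE\le S/8+R$. Together with (10), this proves (8). It also gives $\eta\sum_t\|G(u_t)\|^2\le2S+2E\le9A+R$.

Finally,

$$\min(R,a)\le\sum_t\min(S_t/4,a)\,mZ_t\mathbf 1\{Z_t>\iota\}.$$

Condition each term on the batches before $t$ and use $S_t/4\le A$. This proves (9) with $\delta=2m^2(\iota+16)e^{-\iota/16}$. Take $\iota$ to be a large absolute multiple of $\log(2Km)$, or of $\log(2Km(k+1))$ for the growing schedule. ∎

Taking $a=\infty$ and $a\downarrow0$ in (9) yields

$$\mathbb EV(w^+)\le V(w)-\tfrac12\mathbb EA,\qquad\mathbb P(R>0)\le\delta.\tag{12}$$

### B.3 Regularity of the Epoch Maps

Let $\mathcal Z=\{G=0\}$. For both estimators, $\|v_t\|\le2^t\|G(w)\|$. Hence every epoch map fixes $\mathcal Z$ and satisfies

$$\|w^+-w\|\le C\|G(w)\|.\tag{13}$$

The epoch maps are uniformly Lipschitz. Near a compact subset of $\mathcal Z$, the projection $\pi$ is inactive, $V$ is $C^3$, and the epoch maps have uniformly bounded second derivatives.

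From now on, constants may depend on the problem, $\eta$, $m$ and this compact set. They do not depend on the batches, their sizes or $\theta$, and they place no further restriction on (5). All estimates hold from any starting epoch.

**Lemma 3.** Every $w_k$ has a density.

*Proof.* Fix the batches and let $T$ be the unshortened epoch map. Wherever its Jacobian $T'$ exists, $\det((1-\theta)T'+\theta I)$ is a polynomial in $\theta$ that equals $1$ at $\theta=1$. By Rademacher's and Fubini's theorems, for almost every $\theta$ this determinant is nonzero almost everywhere. The area formula then shows that preimages of null sets are null. Induct on $k$. ∎

Muşat and Boumal (2025) use the same null-set property for almost every stepsize of gradient descent.

## C The Linearized Dynamics

Fix $p\in\mathcal Z$. Inequality (4) at $w=p$ gives $\nabla V(p)=0$. Let $J$ be the Jacobian of $G$ at $p$, and define

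$$Q(h)=\tfrac12h^\top\nabla^2V(p)h,\qquad D(h)=\tfrac\eta{32}\|Jh\|^2.$$

Rescaling (4) around $p$ shows that it also holds for the potential $Q$ and the linear field $J$. The derivative of an epoch at $p$ is an epoch for the linearized components. Write $h_0=h,h_1,\dots$ for this linear process. Lemma 2 applies to it, with $A\ge8D(h)$.

If $Jh=0$, the linearized inequality (4) forces $\nabla Q(h)=0$. Hence, for some $\Gamma\ge8$,

$$|Q|\le\Gamma D.\tag{14}$$

**Lemma 4 (growth).** Put $a(h)=4D(h)-Q(h)$ and $\lambda=1-1/(4\Gamma+16)$. If $a(h)>0$, then for every $\ell\ge0$,

$$\Psi_\ell(h):=\mathbb E\,D(h_\ell)^{-1/4}\le(\Gamma+4)^{1/4}\lambda^\ell a(h)^{-1/4}.$$

*Proof.* For vectors $x\ne0$ and $y$, consider the affine function

$$\varphi(\theta)=\frac{\langle(1-\theta)y+\theta x,x\rangle}{\|x\|^2}.$$

It satisfies $\varphi(1)=1$. If $|\varphi|\le\varepsilon\le1/2$ somewhere on $[0,1)$, its slope is at least $1/2$. Thus $\mathbb P(|\varphi(\theta)|\le\varepsilon)\le4\varepsilon/\bar\theta$ for every $\varepsilon>0$. Integration gives

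$$\mathbb E_\theta\|(1-\theta)y+\theta x\|^{-1/2}\le\Lambda\|x\|^{-1/2},\qquad\Lambda=4/\sqrt{\bar\theta}.$$

Future epochs are linear and independent of $\theta$. Apply this inequality after multiplying by their product and by $J$. For every $y$, we obtain

$$\mathbb E_\theta\Psi_\ell((1-\theta)y+\theta h)\le\Lambda\Psi_\ell(h).\tag{15}$$

Thus an epoch can be replaced by the identity at the cost of a factor $\Lambda$.

We now induct on $\ell$, simultaneously for all starting epochs. The case $\ell=0$ follows from $a\le(\Gamma+4)D$. For the inductive step, condition on the first epoch's batches and put

$$s=\frac{A}{2a(h)},\qquad t=\frac R{a(h)}.$$

For every $\theta$,

$$a(h^+)\ge-Q(h^+)\ge a(h)+A/2-R=a(h)(1+s-t).$$

If $t\le1/2$, apply the inductive hypothesis at $h^+$. Relative to the bound at $h$, this contributes a factor at most

$$(1+s-t)^{-1/4}\le1-\tfrac18\min(1,s)+t.$$

If $t>1/2$, apply (15) and then the inductive hypothesis at $h$. This contributes $\Lambda$. In either case the factor is at most

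$$1-\tfrac18\min(1,s)+2\Lambda\min(1,t).$$

By (9), $\mathbb E\min(1,t)\le2\delta\,\mathbb E\min(1,s)$. Also $4\Lambda\delta\le1/16$ and $s\ge4/(\Gamma+4)$. The expected factor is therefore at most $\lambda$. ∎

To use this estimate repeatedly, we must show that growth returns the process to a region where $a>0$. The next lemma gives contraction away from that region.

**Lemma 5.** There are $\alpha,\lambda_1\in(0,1)$ such that $Q(h)>D(h)$ implies

$$\mathbb E\,Q(h^+)_+^\alpha\le\lambda_1Q(h)^\alpha.$$

The same statement holds for the nonlinear process with $Q,D$ replaced by $V-V^*$ and $\frac\eta{32}\|G\|^2$, for any constant $V^*$, provided (14) holds for these functions before and after the epoch.

*Proof.* By (13), $D(h^+)\le C_2D(h)$. Hence $t=Q(h^+)/Q(h)$ satisfies $|t|\le\Gamma C_2$. For $\alpha=1/(1+\Gamma C_2)$, this implies $t_+^\alpha\le1+\alpha(t-1)$. Equations (12) and (14) give $\mathbb Et\le1-4/\Gamma$. Take $\lambda_1=1-4\alpha/\Gamma$. The nonlinear proof is identical. ∎

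**Lemma 6.** Suppose that $D(h)>0$ and $Q(h)\le3D(h)$. For each $\ell\ge1$, with probability at least $1-Ce^{-c\ell}$, some $1\le t\le\ell$ satisfies

$$D(h_t)\ge\lambda^{-\ell}D(h),\qquad Q(h_t)\le D(h_t).$$

*Proof.* Put $H=\lambda^{-\ell}$. Since $a(h)\ge D(h)$, Lemma 4 and Markov's inequality give $D(h_\ell)\ge H^2D(h)$ except with probability $C\lambda^{\ell/2}$.

Suppose this growth occurs but no required time exists. Let $s<\ell$ be the last time with $D(h_s)<HD(h)$. Then $Q(h_t)>D(h_t)$ for $s<t\le\ell$, and

$$Q(h_\ell)\ge\frac H{\Gamma C_2}Q(h_{s+1}).$$

For each fixed $s$, Lemma 5 and Markov's inequality bound the probability of these last two properties by $(\Gamma C_2/H)^\alpha$. Sum over $s$. ∎

## D Proof of Theorem 2

### D.1 Comparing Two Trajectories

The zeros of $G$ are exactly the critical points of $\Phi$ paired with their exact inner variables. Restricting $V$ to $r=0$ shows that a strict saddle of $\Phi$ gives a negative eigenvalue of $\nabla^2V$.Let $\mathcal K\subset\mathcal Z$ be compact, with all its points Morse–Bott and of the same value $V^*$. By (3) and Lemma 1, there are a neighborhood $\mathcal U$ and a constant $\Gamma\ge8$ such that

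$$\operatorname{dist}(w,\mathcal Z)\le\Gamma\|G(w)\|,\qquad|V(w)-V^*|\le\Gamma\tfrac\eta{32}\|G(w)\|^2\qquad(w\in\mathcal U).\tag{16}$$

Linearizing the second inequality gives (14) with this same $\Gamma$ at every zero in $\mathcal U$. The constants in Lemma 6 are therefore uniform. Choose a compact neighborhood $\mathcal U'\subset\mathcal U$ of $\mathcal K$ from which one epoch cannot leave $\mathcal U$.

For a pair $(w,w')$, write

$$\Delta=w'-w,\qquad\gamma=\|G(w')-G(w)\|,\qquad\mathcal Q=V(w')-V(w)-\langle\nabla V(w),\Delta\rangle.$$

Call the pair *$\sigma$-admissible* if

$$w\in\mathcal U',\quad\|G(w)\|\le\sigma,\quad0<\|\Delta\|\le\min(\sigma,\sigma^{-1/4}\gamma),\quad\mathcal Q\le\tfrac\eta{16}\gamma^2.$$

Run both points with the same randomness, and use the subscript $t$ after $t$ epochs.

**Lemma 7.** There are $c_0,c,C>0$ such that the following holds for all sufficiently small $\sigma$ and $\ell=\lfloor c_0\log(1/\sigma)\rfloor$. Every $\sigma$-admissible pair satisfies

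$$\|\Delta_t-\Delta\|\le\sigma^{-1/8}\gamma\qquad(t\le\ell).\tag{17}$$

With probability at least $1-C\sigma^c$, some $1\le t\le\ell$ satisfies

$$\gamma_t\ge2\gamma,\qquad\mathcal Q_t\le\tfrac\eta{16}\gamma_t^2.\tag{18}$$

*Proof.* Let $p$ be a nearest zero to $w$, so that $\|w-p\|\le\Gamma\sigma$. Run the linearization at $p$ from $h_0=\Delta$, with the same randomness.

Uniform Lipschitz continuity keeps both trajectories within $C^{t+1}\sigma$ of $p$ and gives $\|\Delta_t\|\le C^t\|\Delta\|$. Replacing one step of the difference by its linearization therefore causes an error of at most $C^{2t+2}\sigma\|\Delta\|$. Sum the propagated errors and expand $G$ and $V$ at $p$. For some $C_3$ and all $t\le\ell$,

$$\|\Delta_t-h_t\|+\big|\gamma_t-\|Jh_t\|\big|\le C_3^{\ell+1}\sigma\|\Delta\|,$$

$$|\mathcal Q_t-Q(h_t)|\le C_3^{\ell+1}\sigma\|\Delta\|^2.$$

The linear version of (13) also gives $\|h_t-h_0\|\le C_3^{\ell+1}\|Jh_0\|$.

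Choose $c_0$ so that $C_3^{\ell+1}\le\sigma^{-1/10}$ for small $\sigma$. All points then remain in $\mathcal U$, which justifies the expansions. By admissibility, the two displayed errors are at most $\sigma^{0.65}\gamma$ and $\sigma^{0.4}\gamma^2$.

For small $\sigma$, this proves (17) and gives $D(h_0)>0$ and $Q(h_0)\le3D(h_0)$. Lemma 6 applies, and the same error bounds turn its conclusion into (18). ∎

We call the run up to the first time satisfying (18) a *stage*. The stage fails if there is no such time by $\ell$.

### D.2 Convergence Near a Morse–Bott Set Is Linear

**Lemma 8.** There is $\zeta>0$ such that, almost surely on the event $\operatorname{dist}(w_k,\mathcal K)\to0$, we have $\|G(w_k)\|\le e^{-\zeta k}$ for all large $k$.

*Proof.* Call $w$ *low* if $G(w)\ne0$ and $V(w)-V^*\le\frac\eta{16}\|G(w)\|^2$. Let $w$ be a low point close to $\mathcal K$, and let $p$ be a nearest zero. By (16), the pair $(p,w)$ is admissible with $\gamma=\|G(w)\|$ and $\sigma=\Gamma\gamma$. The point $p$ remains fixed. A successful stage therefore ends at another low point, with $\|G\|$ at least doubled.

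Repeat with a new nearest zero until $\|G\|\ge\gamma_0$, for a small constant $\gamma_0$. The starting values of $\|G\|$ at least double between stages. The total failure probability is thus $O(\gamma_0^c)$, and by (17) the total displacement is $O(\gamma_0^{7/8})$. Choose $\gamma_0$ and a neighborhood $\mathcal U''$ of $\mathcal K$ small enough that all stages are admissible. From any low point in $\mathcal U''$, the process then reaches $\|G\|\ge\gamma_0$ with probability at least $1/2$.

By Lévy's zero-one law, infinitely many visits to these low points almost surely force $\|G(w_k)\|\ge\gamma_0$ infinitely often. This is impossible when $w_k$ approaches $\mathcal K$. On that event, the process therefore either hits a zero and stays there, or eventually satisfies

$$w_k\in\mathcal U',\qquad V(w_k)-V^*>\tfrac\eta{16}\|G(w_k)\|^2.\tag{19}$$

For each fixed $k_0$, Lemma 5 gives

$$\mathbb E\big[(V(w_k)-V^*)^\alpha;\ \text{(19) holds at }k_0,\dots,k\big]\le C\lambda_1^{k-k_0}.$$

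Markov's inequality and Borel–Cantelli prove the claim for any $\zeta$ with $\lambda_1e^{2\alpha\zeta}<1$. ∎

### D.3 Parts 1–3

**Part 1.** Sum (12) over epochs and use $\mathbb E[\eta\sum_t\|G(u_t)\|^2]\le10\,\mathbb EA$ together with Lemma 1.

The same supermartingale inequality shows that almost surely $V(w_k)$ converges and $G(w_k)\to0$. In particular $r\to0$, so convergence of $x_k$ implies convergence of $w_k$.

**Part 2.** Let $p\in\mathcal Z$ correspond to a Morse–Bott strict saddle. Choose a unit vector $e$ with $Q(e)<0$. By (14), $Je\ne0$. On a sufficiently small neighborhood $\mathcal U$ of $p$, every pair $(w,w+se)$ with small $s>0$ therefore satisfies

$$\mathcal Q<0,\qquad\|\Delta\|\le C\gamma.\tag{20}$$

Let $\mathcal K$ be the intersection of $\mathcal Z$ with a much smaller closed ball around $p$, and use the construction in Section D.1.

Given the randomness from epoch $k$ onward, let $\mathcal B_k$ be the set of points whose trajectories, started at time $k$, stay in $\mathcal U'$ and satisfy $\|G\|\le e^{-\zeta j}$ at every time $j\ge k$. This set is compact. The events $\{w_k\in\mathcal B_k\}$ increase with $k$. By Lemma 8, their union contains convergence to $\mathcal K$, up to a null event.

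We claim that for all large $k$, uniformly over small $s>0$,

$$\mathbb P(w_k\in\mathcal B_k,\ w_k+se\in\mathcal B_k)\le C\sum_{j\ge k}\sigma_j^c,\qquad\sigma_j=e^{-\zeta j/2}.\tag{21}$$

Run successive stages from this pair, using $\sigma_j$ for a stage that starts at time $j$. Stop if either trajectory violates the conditions defining $\mathcal B_k$. At the start of each stage we maintain

$$0<\|\Delta\|\le\sigma_j^{-1/4}\gamma,\qquad\mathcal Q\le\tfrac\eta{16}\gamma^2.$$

These conditions hold initially by (20). As long as we have not stopped, $\gamma\le2\sigma_j^2$, so $\|\Delta\|\le2\sigma_j^{7/4}\le\sigma_j$ and the pair is admissible. After a successful stage, (17) and (18) bound the new ratio $\|\Delta\|/\gamma$ by

$$\tfrac12\big(\sigma_j^{-1/4}+\sigma_j^{-1/8}\big)\le\sigma_j^{-1/4}.$$

Thus the conditions are preserved.

If both initial points lie in $\mathcal B_k$, then $\gamma\to0$. It cannot double indefinitely, so some stage must fail. Stages start at distinct stopping times, and Lemma 7 gives (21).

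Now fix $k$. The point $w_k$ has a density and is independent of $\mathcal B_k$. For every compact set $\mathcal B$, the measure of $\mathcal B\setminus(\mathcal B-se)$ tends to zero as $s\to0$. By dominated convergence, the left side of (21) tends to $\mathbb P(w_k\in\mathcal B_k)$.

These probabilities increase with $k$, while their upper bounds tend to zero. They are therefore all zero. Countably many of the sets $\mathcal K$ cover all Morse–Bott strict saddles, which proves part 2.

**Part 3.** Coercivity of $\Phi$ makes $V$ coercive, so the iterates are almost surely bounded. Every accumulation point is a zero of $G$ with value $\lim_kV(w_k)$.

By (3), $V$ is locally constant on $\mathcal Z$, so it takes only countably many values there. The zeros with any one value form a compact set to which Lemma 8 applies. Hence $\|G(w_k)\|$ eventually decays exponentially. By (13), $w_k$ converges at a linear rate. Part 2 excludes a strict saddle, so the limit of $x_k$ is a local minimizer.

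### D.4 Part 4

Let $p\in\mathcal Z$ correspond to any strict saddle. Call an epoch *good* if its derivative $T$ at $p$ satisfies

$$Q(Th)\le Q(h)-4D(h)\qquad\text{for all }h.$$

The quadratic form $Q(Th)-Q(h)+8D(h)$ depends only on $h$ modulo $\ker J$. On the unit sphere of $(\ker J)^\perp$, these forms are uniformly Lipschitz and $D$ is bounded away from zero. An epoch is therefore good if the form is nonpositive on a sufficiently fine fixed finite net.

For each net point, (8) and (12) show that this fails with probability at most $(k+1)^{-2}$. By Borel–Cantelli, all sufficiently late epochs are good almost surely.

Put $a_1(h)=-Q(h)-\varepsilon_1\|h\|^2$. Given $\varepsilon_2\in(0,1)$, the difference of two points in a small enough closed ball around $p$ satisfies $\|\Delta^+-T\Delta\|\le\varepsilon_2\|\Delta\|$. If $a_1(\Delta)>0$, then (14) gives $\varepsilon_1\|\Delta\|^2\le\Gamma D(\Delta)$. In a good epoch, using the linear version of (13),

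$$\begin{aligned}a_1(\Delta^+)-a_1(\Delta)&\ge4D(\Delta)-C\varepsilon_1\|\Delta\|\sqrt{D(\Delta)}-C\varepsilon_2\|\Delta\|^2\\&\ge\big(4-C\sqrt{\varepsilon_1\Gamma}-C\varepsilon_2\Gamma/\varepsilon_1\big)D(\Delta).\end{aligned}$$

Choose $\varepsilon_1$ and then $\varepsilon_2$ so that the last coefficient is at least $1$ and $a_1(e)>0$ for some vector $e$. Then $a_1(\Delta^+)\ge(1+1/\Gamma)a_1(\Delta)$.

Suppose all epochs from time $k$ onward are good. Two distinct starting points on a line parallel to $e$ cannot both remain in the ball forever. By Fubini's theorem, the closed set of points that do remain is null. Since $w_k$ has a density and is independent of those epochs, it belongs to this set with probability zero.

Take the union over $k$ and over a countable cover of the strict saddles by the interiors of these balls. This proves part 4. ∎
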